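# ON THE LIMIT LAW OF THE SCALE PARAMETER OF THE GAUSSIAN KERNEL DENSITY ESTIMATOR FOR NON-SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi measured the flatness of a kernel density estimate by the dilation $b_n$ of the true density that is nearest to it in $L^2$. He proved that $b_n$ is asymptotically normal for smooth densities and undersmoothed estimates. For the Gaussian kernel and nonrandom window widths $h\to0$, we prove asymptotic normality for every bounded density of $L^2$-smoothness $1/2$ that is regular near the origin and in the tails. Jumps and cusps are allowed. The window width may be the MISE-optimal one, or any sequence with $\liminf nh^2/\log n>0$. Counterexamples show that the smoothness $1/2$ and the bound $\log n$ are both sharp. In the same class, at the MISE-optimal width, $P\{b_n>1\}\to1$ if and only if the characteristic function satisfies $\int_{|t|>T}|\varphi_f|^2=o(T^{-3})$. For the double exponential density the limit is about $0.839$.

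## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, let $K$ be the standard normal density, and put $K_h(y)=h^{-1}K(y/h)$. The estimator $\hat f_n(x)=n^{-1}\sum_jK_h(x-X_j)$ tends to be more dispersed than $f$. Corrections for this were discussed by Silverman and Young [10] and Jones [8]. Takeuchi [11] quantified the effect through

$$ISE_n(b)=\int\Big|\hat f_n(x)-\frac1bf\Big(\frac xb\Big)\Big|^2dx. \tag{1.1}$$

As in [11], $b_n$ minimizes (1.1) over a fixed interval $[B_1,B_2]$ with $0<B_1<1<B_2$. The estimate is regarded as flat when $b_n>1$.

Write $\varphi_u$ for the Fourier transform of $u$. The main result of [11], Theorem 2.2 there, states that $\sqrt n(b_n-1)\to N(0,\sigma_f^2)$. It assumes a third moment, several integrability conditions including $t\varphi_f'\in L^1\cap L^2$ and $t^2\varphi_f''\in L^1$, and

$$\int|t\varphi_f'(t)|\,|\varphi_K(ht)-1|\,dt=o(n^{-1/2}). \tag{1.2}$$

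Condition (1.2) forces $nh^4\to0$, which excludes the usual order $n^{-1/5}$. Moreover, the conclusion gives $P\{b_n>1\}\to1/2$. It therefore does not explain the frequent flatness that was conjectured in [11] and seen in the simulations there.

Formally, $b_n$ is a minimum distance estimator of scale. For smooth parametric families such estimators were studied by Beran [3] and Cao, Cuevas and Fraiman [4], and without smoothing by Basu *et al.* [2] and Hjort [7]. In non-smooth problems, limit laws are known for singularities of a specified form. Chu and Cheng [5] treated the jumps of a density, and Arias-Castro and Zheng [1] the matching of piecewise Lipschitz templates. Koch and Pope [9] found a variance of order $h/n$ for a kernel estimate of a jump point. For an arbitrary density, Gupta *et al.* [6] bounded the error of a smoothed maximum likelihood estimate of location in terms of a Fisher information that depends on the smoothing. Our quantity $J(h)$ plays a similar role.

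Here we assume nothing about the number or form of the singularities, and we determine how far asymptotic normality extends. We know of no earlier result of this kind for $b_n$. Section 2 proves the limit law. Section 3 decides when flatness has probability tending to one. Section 4 shows that the conditions on smoothness and window width are sharp, and Section 5 gives examples. Window widths are nonrandom throughout.

## 2. Assumptions and the limit law of the minimizer

The norm and inner product are those of $L^2(R)$. The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. We use the following conditions.

**(A.1)** $f$ is bounded. Outside some compact interval, $f$ is locally absolutely continuous and $xf'(x)$ is square integrable.

**(A.2)** $\|f(\cdot+y)-f\|^2=O(y)$ as $y\downarrow0$.

**(A.3)** In a neighbourhood of the origin, $f$ is absolutely continuous with a square integrable derivative.

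No moment is required. Condition (A.2) says that $f$ lies in the Besov space $B^{1/2}_{2,\infty}$, and it holds for every density of bounded variation. The differentiability in (A.1) and (A.3) concerns only the two fixed points of the dilations.

Let $\psi=(xf)'$ in the sense of distributions. Put $\psi_h=K_h*\psi$ and $s=h/\sqrt2$, so that $K_h=K_s*K_s$. Define

$$J=J(h)=\|K_s*\psi\|^2,\qquad V=V(h)=\operatorname{Var}\psi_h(X_1),$$

$$\Delta=\Delta(h)=\frac1{4\pi}\int|\varphi_f(t)|^2\{1-(1-h^2t^2)e^{-h^2t^2/2}\}\,dt>0 .$$

Let $b(h)$ minimize $E\,ISE_n(b)$ on $[B_1,B_2]$. Let $h_n^*$ minimize $MISE_n(h)=E\,ISE_n(1)$ over $h>0$. We have

$$MISE_n(h)=\beta(h)+\frac1n\Big(\frac1{2\sqrt\pi h}-\|K_h*f\|^2\Big),\qquad \beta(h)=\|K_h*f-f\|^2. \tag{2.1}$$

The function $\beta$ increases strictly from $0$ to $\|f\|^2$. Hence $h_n^*$ exists for large $n$ and tends to $0$.

**THEOREM 2.1.** *Let $h=h_n\to0$, and suppose that one of the following holds.*

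*(a) $f$ is bounded and $\psi\in L^2$.*

*(b) (A.1)–(A.3) hold, and either $\liminf nh^2/\log n>0$ or $h=h_n^*$.*

*Then $b(h)$ is unique for large $n$, $b(h)-1\sim\Delta/J$, and*

$$\frac{\sqrt n\,J}{\sqrt V}\,\big(b_n-b(h)\big)\xrightarrow{\mathcal D}N(0,1). \tag{2.2}$$

*If $\psi\in L^2$, then $V/J^2\to\sigma_f^2=\operatorname{Var}\psi(X_1)/\|\psi\|^4>0$. Otherwise $V/J^2\to0$, so the rate is faster than $n^{-1/2}$.*

The constant $\sigma_f^2$ is that of [11], whose assumptions imply (a). In case (a), the conclusion of [11] thus holds if and only if $\sqrt n\Delta\to0$. If also $f'\in L^2$, then $\Delta\sim\frac34\|f'\|^2h^2$ and this means $nh^4\to0$.

We prepare some identities and four lemmas. Note that (a) implies (A.1). Under (A.1), take $\chi\in C_c^\infty$ equal to $1$ on a large interval and write

$$\psi=\psi_0+\psi_1,\qquad \psi_0=(x\chi f)',\qquad\psi_1\in L^2 .$$

In particular, $\psi$ belongs to the Sobolev space $H^{-1}$.

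Put $b=e^\theta$, $\Theta=[\log B_1,\log B_2]$ and $U_\theta u(x)=e^{-\theta}u(e^{-\theta}x)$. Then $\partial_\theta U_\theta f=-U_\theta\psi$ in $H^{-1}$, and $K_h*U_\theta u=U_\theta(K_{he^{-\theta}}*u)$. Let $P_n$ and $P$ denote integration against the empirical and the true distribution. Set

$$Q_n(\theta)=ISE_n(e^\theta)-\|\hat f_n\|^2=e^{-\theta}\|f\|^2-2P_n(K_h*U_\theta f),\qquad Q=EQ_n,$$

$$w_\theta=K_s*U_\theta\psi,\qquad G(\theta)=\|K_s*(U_\theta f-f)\|^2,\qquad W_n(\theta)=(P_n-P)K_h*(U_\theta f-f).$$

The points $\theta_n=\log b_n$ and $\theta_h=\log b(h)$ minimize $Q_n$ and $Q$, and

$$Q_n(\theta)-Q_n(0)=Q(\theta)-Q(0)-2W_n(\theta).$$

Since $f$ is bounded and $W_n'(\theta)=-(P_n-P)K_s*w_\theta$,

$$nEW_n(\theta)^2\le CG(\theta),\quad nEW_n'(\theta)^2\le C\|w_\theta\|^2,\quad nE|W_n'(\theta)-W_n'(0)|^2\le C\|w_\theta-w_0\|^2. \tag{2.3}$$

Let $\omega(h)=\|f\|^2-\|K_s*f\|^2$. By Parseval's formula, $\omega+h\omega'=2\Delta$, and both $\omega$ and $\Delta$ are of exact order $\int|\varphi_f|^2\min(1,h^2t^2)\,dt$. Expanding $G$ gives, uniformly on $\Theta$,

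$$Q(\theta)-Q(0)=G(\theta)+e^{-\theta}\omega(he^{-\theta})-\omega(h)=G(\theta)+O(\Delta|\theta|). \tag{2.4}$$

Differentiating at $0$, we obtain

$$Q'(0)=-2\Delta,\qquad E\psi_h(X_1)=\tfrac12\|f\|^2-\Delta. \tag{2.5}$$

Finally, $Q'(\theta)=-e^{-\theta}\|f\|^2+2e^{-\theta}\langle K_{he^{-\theta}}*\psi,U_{-\theta}f\rangle$. The two factors of this pairing are continuously differentiable in $H^1$ and $H^{-1}$, respectively. With $M(y)=yK'(y)$ and $M_h(y)=h^{-1}M(y/h)$, it follows that

$$\tfrac12Q''(\theta)=\langle w_\theta,w_0\rangle+\tfrac12e^{-\theta}\|f\|^2+\langle M_h*U_\theta\psi,f\rangle. \tag{2.6}$$

We have $\int M=-1$ and $|\varphi_M(t)|\le Ce^{-t^2/4}$. In particular, the last term of (2.6) is $O(\|w_\theta\|)$.

**LEMMA 2.2.** *Under (A.1), $\liminf_{h\to0}V>0$ and $h\|\psi_h\|_\infty=o(\sqrt V)$.*

PROOF. Let $\zeta\in C_c^\infty$. Since $K'$ is odd,

$$E[\psi_h(X_1)X_1\zeta(X_1)]=\frac12\iint M_h(x-y)\,xy\,\frac{\zeta(x)-\zeta(y)}{x-y}\,f(x)f(y)\,dx\,dy .$$

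The function $xy\{\zeta(x)-\zeta(y)\}/(x-y)$ is bounded and continuous. So the right side tends to $-\frac12\int x^2\zeta'f^2$.

If $V\to0$ along a sequence, then by (2.5) the left side tends to $\frac12\|f\|^2\int x\zeta f$. Hence $(x^2f^2)'=\|f\|^2xf$ as distributions, and $x^2f^2$ is nondecreasing in $|x|$ on each half-line. Then $f\ge c/|x|$ on an unbounded interval, which is impossible.

Next, $h\|K_h*\psi_0\|_\infty\le C$ and $h\|K_h*\psi_1\|_\infty\le C\sqrt h$. If the second assertion fails, then along a sequence $V$ is bounded and $h|\psi_h(x_h)|\ge c$ at some points $x_h$. These points are bounded, because $\psi_0$ has compact support. Pass to a subsequence on which $x_h\to x_*$ and $F_h(y)=f(x_h+hy)$ converges weak-$*$ in $L^\infty$ to some $F\ge0$. Then, locally uniformly,

$$h\psi_h(x_h+hy)\to H(y)=x_*\chi(x_*)(K'*F)(y).$$

The function $H$ is real analytic and $H(0)\ne0$. So its zeros are isolated, and $F$ is not null. For large $A$,

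$$\liminf hE\psi_h(X_1)^2\ge\int_{-A}^AH^2F>0 .$$

By (2.5) this gives $V\to\infty$, a contradiction. ∎

In the next three lemmas we assume (A.1), (A.2) and $\psi\notin L^2$. Then $J\to\infty$ as $h\to0$. Averaging Parseval's formula for $\|f(\cdot+y)-f\|^2$ over $0<y<2/T$ gives

$$\int_{|t|>T}|\varphi_f|^2\le C/T. \tag{2.7}$$

The same bound holds for $x\chi f$, and therefore $j(h):=hJ(h)\le C$ for small $h$. Define

$$L=L(h)=\sqrt{\log(e+1/j(h))},\qquad r=r(h)=h/L .$$

Then $e^{-L^2}\le j\le Ce^{-L^2}$ and $L^2\le\log(e+C/h)$. The next lemma shows that $w_\theta$ varies little over distances small compared with $r$.

**LEMMA 2.3.** *Let $\varepsilon(\delta)=\sup\{\|U_\theta\psi_1-U_{\theta'}\psi_1\|:\theta,\theta'\in\Theta,\ |\theta-\theta'|\le\delta\}$, so that $\varepsilon(0+)=0$. For small $h$ and $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le r$,*

$$\|w_\theta-w_{\theta'}\|\le C\,\frac{|\theta-\theta'|}{r}\,\|w_{\theta'}\|+\varepsilon(r).$$

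PROOF. We have $J(h)=(2\pi)^{-1}\int e^{-h^2t^2/2}|\varphi_\psi|^2dt$. Hölder's inequality gives $J(h)\le J(h/2)^{4/5}J(2h)^{1/5}$, and so $j(h)\le Cj(2h)^{1/5}$. Since $J$ is decreasing, $cj(h)^5\le j(h')\le2j(h)$ for $h\le h'\le2h$. It follows that $r(he^{-\theta})\asymp r(h)$ uniformly on $\Theta$.

Splitting the Fourier integral at $|t|=2/r$, we obtain for the $x$-derivatives of order $k=1,2$

$$\|w_0^{(k)}\|^2\le(2/r)^{2k}J+Ch^{-2k}e^{-L^2}J(h/2)\le Cr^{-2k}J .$$

Put $v_\theta=K_s*U_\theta\psi_0$. The same bound holds for $v_0$, because $\|(K_s*\psi_1)^{(k)}\|\le Ch^{-k}$. From $xK_s=-s^2K_s'$ we get

$$K_s*(x\psi_0)'=v_0+xv_0'+s^2v_0''.$$

Also $\|xv_0'\|\le C\|v_0'\|+C$, since $v_0'=K_s''*(x\chi f)$ and $x\chi f$ is bounded with compact support. Hence

$$\|K_s*(x\psi_0)'\|\le C(1+r^{-1}+L^2)\sqrt J\le C\sqrt J/r .$$

Apply this with $he^{-\theta}$ in place of $h$. We have $\partial_\theta v_\theta=-U_\theta(K_{se^{-\theta}}*(x\psi_0)')$ and, uniformly on $\Theta$,

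$$\|v_\theta\|^2\sim\|w_\theta\|^2=e^{-\theta}J(he^{-\theta})\to\infty .$$

Thus $\|\partial_\theta v_\theta\|\le C\|v_\theta\|/r$. Gronwall's inequality bounds $\|v_\theta-v_{\theta'}\|$ by the first term in the lemma, and $\psi_1$ contributes at most $\varepsilon(r)$. ∎

**LEMMA 2.4.** *In case (b),*

$$\Delta+n^{-1/2}=O(r). \tag{2.8}$$

PROOF. The identity $x(K_s'*f)=w_0+M_s*f$ bounds the $L^2$ norm of $K_s'*f$ outside any neighbourhood of $0$ by $C\sqrt J$. On a small neighbourhood of $0$ the norm is bounded, by (A.3) and the decay of $K'$. Thus $\|K_s'*f\|^2\le CJ$.

Split the integral defining $\Delta$ at $|t|=1/r$. By (2.7),

$$\Delta\le Ch^2e^{L^2/2}\|K_s'*f\|^2+Cr\le Che^{-L^2/2}+Cr\le Cr .$$

It remains to show that $L^2\le Cnh^2$. If $nh^2\ge c\log n$, this follows from $L^2\le\log(e+C/h)$. If $h=h_n^*$, differentiate (2.1) and use Parseval's formula:

$$\frac1{2\sqrt\pi nh^2}=\beta'(h)-\frac1n\frac d{dh}\|K_h*f\|^2\le4h\|K_s'*f\|^2\le Cj\le Ce^{-L^2}.$$

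This again gives $L^2\le Cnh^2$. ∎

**LEMMA 2.5.** *If $h\to0$ and (2.8) holds, then $\theta_n=o_p(r)$, and every minimizer of $Q$ is $o(r)$.*

PROOF. We first claim that for every $A$ there is $c_A>0$ such that, for all small $h$,

$$G(\theta)\ge\min(A\theta^2,c_A),\qquad\theta\in\Theta. \tag{2.9}$$

As $(\theta,h)\to0$, the function $K_s*(U_\theta f-f)/\theta$ tends to $-\psi$ as a distribution. Since $\psi\notin L^2$, weak compactness shows that its norm tends to infinity. Away from $\theta=0$, $G$ converges uniformly to the positive continuous function $\|U_\theta f-f\|^2$. This proves (2.9).

Fix a small $\eta>0$. By (2.4), (2.8) and (2.9), for large $n$,

$$Q(\theta)-Q(0)\ge G(\theta)/2>0\qquad\text{whenever }|\theta|\ge\eta r .$$

It therefore suffices to show that $|W_n|<G/4$ on this set with probability tending to one. We use a peeling argument (compare [12], Section 3.2). As $G$ may oscillate, we centre each block at its own minimum.

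Cover the set by the intervals $T=\Theta\cap\{k\eta r\le\pm\theta\le(k+1)\eta r\}$, $k\ge1$. Let $\theta_T$ minimize $G$ on $T$, and put $G_T=G(\theta_T)$ and $J_T=\|w_{\theta_T}\|^2$. By Lemma 2.3, $\|w_\theta-w_{\theta_T}\|\le\frac12\sqrt{J_T}$ on $T$ when $\eta$ is small and $n$ is large. Hence

$$\tfrac12\sqrt{J_T}\,|\theta-\theta_T|\le\|K_s*(U_\theta f-U_{\theta_T}f)\|\le2\sqrt{G(\theta)} .$$

So $G(\theta)\ge c\{G_T+J_T(\theta-\theta_T)^2\}$ on $T$, and

$$\sup_T\frac{|W_n|}G\le\frac{|W_n(\theta_T)|}{G_T}+C\int_T\frac{|W_n'(y)|\,dy}{G_T+J_T(y-\theta_T)^2}.$$

By (2.3) and Minkowski's inequality, the right side has second moment at most $C/(nG_T)$. By Chebyshev's inequality and (2.9), the probability that $|W_n|\ge G/4$ somewhere on $|\theta|\ge\eta r$ is at most

$$\sum_T\frac C{nG_T}\le\frac C{A\eta^2nr^2}+\frac C{c_A\eta nr}.$$

Since $nr^2\ge c$ and $A$ is arbitrary, this probability tends to $0$. ∎

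PROOF OF THEOREM 2.1. Put $\tau=\sqrt{V/n}/J$. As $V\le CJ$, we have $\tau\le C(nJ)^{-1/2}$. Put also

$$\xi_n=\sqrt{n/V}\,W_n'(0)=-\sqrt{n/V}\,(P_n-P)\psi_h .$$

Suppose first that $\psi\in L^2$. Then $\psi_h\to\psi$ in $L^2$, so $J\to\|\psi\|^2$ and $V\to\operatorname{Var}\psi(X_1)$, which is positive by Lemma 2.2. The ordinary central limit theorem gives $\xi_n\to N(0,1)$. On $\Theta$, $Q(\theta)-Q(0)\to\|U_\theta f-f\|^2$ uniformly, and $E\sup|W_n|\le Cn^{-1/2}$ by (2.3). So $\theta_h\to0$ and $\theta_n\to0$ in probability. By (2.5), $\langle\psi,f\rangle=\frac12\|f\|^2$. Hence (2.6) gives $Q''(\theta)\to2\|\psi\|^2$ as $(\theta,h)\to0$.

Suppose next that $\psi\notin L^2$, so that we are in case (b). By (2.8), $nh^2\ge c$, and Lemma 2.2 gives $\|\psi_h\|_\infty=o(\sqrt{nV})$. Lindeberg's theorem yields $\xi_n\to N(0,1)$. Moreover $N_n:=r\sqrt{nJ}\to\infty$, so $\tau=o(r)$. By Lemma 2.3 and (2.6), $Q''\sim2J$ uniformly on any interval about $0$ of length $o(r)$. Lemma 2.5 places the minimizers in such an interval.

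In both cases we can therefore choose $\delta_n\to0$, with $\delta_n=o(r)$ in the second case, having these properties:

- $\tau$ and all minimizers of $Q$ are $o(\delta_n)$;
- $P\{|\theta_n|\le\delta_n\}\to1$;
- $Q''=2J(1+o(1))$ uniformly on $[-\delta_n,\delta_n]$.

Thus $\theta_h$ is unique, and $\theta_h\sim\Delta/J$ by (2.5). On $I_n=\{z:|\theta_h+\tau z|\le\delta_n\}$,

$$\frac{Q_n(\theta_h+\tau z)-Q_n(\theta_h)}{J\tau^2}=z^2(1+o(1))-2\xi_nz-2R_n(z), \tag{2.10}$$

where $R_n(0)=0$ and $R_n'(z)=\sqrt{n/V}\{W_n'(\theta_h+\tau z)-W_n'(0)\}$. By (2.3),

$$E\sup_{I_n}\frac{|R_n(z)|}{1+z^2}\le\frac C{\sqrt V}\int_{I_n}\frac{\|w_{\theta_h+\tau z}-w_0\|}{1+z^2}\,dz. \tag{2.11}$$

If $\psi\in L^2$, the numerator on the right tends to $0$ uniformly. Otherwise, Lemma 2.3 and $\theta_h\le Cr/J$ give

$$V^{-1/2}\|w_{\theta_h+\tau z}-w_0\|\le o(1)+C|z|/N_n .$$

On $I_n$ we have $|z|\le r/\tau\le CN_n^2$, so (2.11) is at most $o(1)+C(\log N_n)/N_n$. In both cases it tends to $0$.

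The right side of (2.10) is therefore $z^2-2\xi_nz+o_p(1)(1+z^2)$, uniformly on $I_n$. Comparison with $z=0$ shows that its minimizer is $O_p(1)$. Comparison with $z=\xi_n$ then gives $(\theta_n-\theta_h)/\tau=\xi_n+o_p(1)$. Since $b=e^\theta$, (2.2) follows. If $\psi\notin L^2$, then $V/J^2\le C/J\to0$. ∎

REMARK. The theorem in [11] allows other kernels. Under its assumptions $t\varphi_f',\,t^2\varphi_f''\in L^1$, one can differentiate $Q$ twice in Parseval's formula, and $Q''\to2\|\psi\|^2$ as $(\theta,h)\to0$ for those kernels too. The proof of case (a) then gives $\sqrt n(b_n-b(h))\to N(0,\sigma_f^2)$ for every $h\to0$. Condition (1.2) makes $Q'(0)=o(n^{-1/2})$, which recovers that theorem.

## 3. Probability that the minimizer lies in $(1,\infty)$

Let $\Phi$ be the standard normal distribution function.

**PROPOSITION 3.1.** *Under the hypotheses of Theorem 2.1,*

$$P\{b_n>1\}=\Phi\big(\sqrt n\,\Delta/\sqrt V\big)+o(1).$$

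*In particular, $\liminf P\{b_n>1\}\ge1/2$.*

PROOF. The distribution functions in (2.2) converge uniformly, and $b(h)-1\sim\Delta/J$. Also $\sup_x|\Phi(ax)-\Phi(x)|\to0$ as $a\to1$. ∎

**THEOREM 3.2.** *Assume (A.1)–(A.3) and let $h=h_n^*$. Then $P\{b_n>1\}\to1$ if and only if*

$$\int_{|t|>T}|\varphi_f(t)|^2dt=o(T^{-3})\qquad(T\to\infty). \tag{3.1}$$

PROOF. Write $h_n=h_n^*$ and $m_n=MISE_n(h_n)$. We have $\beta(h)\asymp\int|\varphi_f|^2\min(1,h^4t^4)\,dt$. Integration by parts shows that (3.1) is equivalent to $\beta(h)=o(h^3)$.

Assume (3.1). Then $f'\in L^2$, and $\psi\in L^2$ by (A.1). So $V$ is bounded and $\Delta\asymp h^2$. Taking $h=An^{-1/4}$ in (2.1), with $A$ arbitrarily large, gives $m_n=o(n^{-3/4})$. Since $m_n\ge c/(nh_n)$, we get $nh_n^4\to\infty$, and Proposition 3.1 applies.

Conversely, let $P\{b_n>1\}\to1$. Proposition 3.1 and Lemma 2.2 give

$$\sqrt n\,\omega(h_n)\to\infty. \tag{3.2}$$

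By (2.7), $\beta(h)\le Ch$, so $\beta(h_n)\le m_n\le Cn^{-1/2}$. For small $h$, let $n$ be the last index with $h_n\ge h$. Both $\beta$ and $\omega$ are increasing, so

$$\beta(h)/\omega(h)\le\beta(h_n)/\omega(h_{n+1})\to0\qquad(h\to0).$$

Parseval's formula gives $\omega(\sqrt2h)=2\omega(h)-\beta(h)$. Thus $\omega(\sqrt2h)/\omega(h)\to2$, and $\omega(h)=O(h^\alpha)$ for every $\alpha<2$.

We next show that, for $1<\alpha\le2$,

$$\omega(h)=O(h^\alpha)\quad\text{implies}\quad\beta(h)=o(h^{2\alpha-1}). \tag{3.3}$$

Indeed, (3.2) then gives $1/h_n=o(n^{1/(2\alpha)})$. By (2.1),

$$m_k\le MISE_k(h_{k+1})\le m_{k+1}+C/(k^2h_{k+1}).$$

Summing over $k\ge n$ yields $m_n=o(n^{-1+1/(2\alpha)})$. For large $n$, $\beta(n^{-1/(2\alpha)})\le\beta(h_n)\le m_n$, and (3.3) follows by monotonicity.

Take $\alpha=7/4$ in (3.3). Then $\beta(h)=o(h^{5/2})$, so $\int t^2|\varphi_f|^2<\infty$ and $\omega(h)=O(h^2)$. Now (3.3) with $\alpha=2$ gives $\beta(h)=o(h^3)$. ∎

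## 4. Sharpness of the conditions

A bounded density that vanishes outside $[1,2]$ satisfies (A.1) and (A.3). The next theorem therefore shows that the modulus $y$ in (A.2) cannot be replaced by any modulus of larger order. With Theorem 2.1, it also shows that a given sequence $h_n\to0$ yields asymptotic normality for all densities satisfying (A.1)–(A.3) if and only if $\liminf nh_n^2/\log n>0$.

**THEOREM 4.1.** *Let $h_n\to0$, and let $\Omega$ be a function on $(0,1]$ with $\Omega(y)\ge y$. Suppose that*

$$\text{(i)}\ \ \liminf nh_n^2/\log n=0\qquad\text{or}\qquad\text{(ii)}\ \ \Omega(y)/y\to\infty\ \text{ as }y\downarrow0 .$$

*Then there is a continuous density $f$, vanishing outside $[1,2]$ and satisfying $\|f(\cdot+y)-f\|^2=O(\Omega(y))$, for which no nonrandom centring and scaling of $b_n$ converges in distribution to $N(0,1)$.*

We need two lemmas.

**LEMMA 4.2.** *Fix $n\ge3$ and $h>0$. For a bounded density vanishing outside $[1,2]$, $b_n$ is almost surely unique. Its law is weakly continuous under uniform convergence of such densities.*

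PROOF. The function $\min_\theta Q_n(\theta)$ is Lipschitz in the sample $(x_1,\dots,x_n)$, and so is differentiable almost everywhere. At a point of differentiability, its gradient equals that of $Q_n(\theta)$ for every minimizer $\theta$. If $\theta\ne\theta'$ are two minimizers, every $x_j$ is therefore a zero of

$$D=K_h'*(U_\theta f-U_{\theta'}f).$$

This function is smooth in $(\theta,\theta',x)$ and real analytic in $x$. It is not identically zero, since $\|U_\theta f\|\ne\|U_{\theta'}f\|$. So each $x_j$ is a simple zero of $D$ or of one of its derivatives.

By the implicit function theorem, such points $(\theta,\theta',x_1,\dots,x_n)$ lie in countably many smooth two-dimensional manifolds. Their projections to $R^n$ are null, which proves uniqueness.

If the densities converge uniformly, the criteria $Q_n$ converge uniformly and the laws of the sample converge in total variation. Together with uniqueness, this gives the second assertion. ∎

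Say that a density *splits at $n$* if, for window width $h_n$ and some $d>0$,

$$P\{|b_n-1|<d\}>\tfrac13\quad\text{and}\quad P\{|b_n-1|>10d\}>\tfrac13 .$$

Put $\|u\|_\Omega=\|u\|_\infty+\sup_{0<y\le1}\|u(\cdot+y)-u\|/\sqrt{\Omega(y)}$.

**LEMMA 4.3.** *Assume (i) or (ii). Let $p\in C_c^\infty(1,2)$ be a density and let $\epsilon>0$. For some arbitrarily large $n$ there is a density $f\in C_c^\infty(1,2)$ that splits at $n$ and has $\|f-p\|_\Omega<\epsilon$.*

PROOF. Choose $\zeta\ge0$ in $C_c^\infty(1,2)$ with $\|\zeta\|^2=2$ and with support disjoint from that of $p$. Put

$$f=q+g,\qquad q=(1-\alpha)p+a\zeta,\qquad g=a\zeta(x)\cos\mu x,$$

where $\alpha=O(a)$ makes $f$ a density.

*Choice of parameters.* We shall choose $a$, $\mu$, a scale $\rho\to0$, and $\kappa$ bounded away from $0$ and $\infty$, such that

$$a^2e^{-h^2\mu^2/2}=\kappa\rho^2,\quad\mu\rho\to\infty,\quad h^2\mu^{3/2}\to0,\quad a\mu^2/n\to0,\quad a^2+n^{-1/2}=O(\rho). \tag{4.1}$$

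If (i) holds, pass to a subsequence with $nh^2=o(\log n)$. Let $\lambda\to\infty$ with $\lambda\le\log n$ and $\lambda^2nh^2=o(\log n)$. Take $\rho=n^{-1/2}$ and $\mu=\lambda\sqrt n$, and define $a$ by the first relation in (4.1). Then $a^2=n^{-1+o(1)}$, so (4.1) holds and $a^2\mu\to0$.

If (i) fails, then $nh^2\ge c\log n$ and (ii) holds. Let $\lambda\to\infty$ with $\lambda\le\log(1/h)$ and $\lambda\sup_{y\le\sqrt h}y/\Omega(y)\to0$. Take $a^2=\rho=\lambda h/\sqrt{\log(1/h)}$, and define $\mu$ by the first relation in (4.1). Then $\mu\sim h^{-1}\sqrt{2\log(1/h)}=O(\sqrt n)$ and $\mu\rho\sim\sqrt2\lambda$. So (4.1) holds, and $\rho\sqrt n\to\infty$.

We have $\|g(\cdot+y)-g\|^2\le Ca^2\min(1,\mu y)$. In the first case, $a^2\mu\to0$ gives $\|g\|_\Omega\to0$. In the second, the same follows by treating $y\le\sqrt h$ and $y>\sqrt h$ separately. Hence $\|f-p\|_\Omega\to0$.

*Expansion of $Q$.* Call a term negligible if it is $O(\mu^{-k})$ for every $k$. Such a term is $o(\rho^2)$. Integration by parts shows that the cross terms between $q$ and $g$ in $Q$ are negligible, and so is $\|g\|^2-a^2$.

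Up to a negligible part, $\varphi_g$ is carried by $||t|-\mu|\le\sqrt\mu$. On this set $e^{-h^2t^2/2}\sim e^{-h^2\mu^2/2}$, by (4.1). Thus, uniformly on $\Theta$,

$$\langle U_\theta g,K_h*g\rangle=\kappa\rho^2\{\Gamma(\theta)+o(1)\},\qquad\Gamma(\theta)=a^{-2}\langle U_\theta g,g\rangle .$$

Here $\Gamma(0)\to1$ and $|\Gamma(\theta)|\le e^{-\theta/2}\Gamma(0)$. Integration by parts gives $|\Gamma(\theta)|\le C/(1+\mu|\theta|)$. The part of $Q$ that involves only $q$ is a constant plus $\|U_\theta q-q\|^2+O(h^2|\theta|)$, and $h^2=o(\rho)$.

*Expansion of $W_n$.* Write $W_n=W^q+W^g$, where $W^u(\theta)=(P_n-P)K_h*(U_\theta u-u)$. Since $q\to p$ with all derivatives, uniformly on $\Theta$,

$$W^q(\theta)=n^{-1/2}\{Z_n\theta+O_p(1)\theta^2\},\qquad Z_n\xrightarrow{\mathcal D}N(0,V_p).$$

Here $V_p$ is the variance of $(xp)'$ under $p$. It is positive by Lemma 2.2.

Let $\delta>0$ be small and fixed, and let $|\theta|\le\delta$. The support of $U_\theta(xg)'$ stays away from that of $p$, so $K_h*U_\theta(xg)'$ is negligible on the latter. Up to a negligible part, its Fourier transform is carried by $|t|\ge\mu/\sqrt2$. Its norm is therefore at most $Ca\mu e^{-h^2\mu^2/4}\le C\mu\rho$. Since $f\le p+2a\zeta$, the second moment of $(W^g)'(\theta)$ is at most $Ca\mu^2\rho^2/n$, apart from a negligible term. Hence

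$$E\sup_{|\theta|\le\delta}\frac{|W^g(\theta)|}{\rho^2+\theta^2}\le\int_{-\delta}^{\delta}\frac{E|(W^g)'(\theta)|}{\rho^2+\theta^2}\,d\theta\le C\mu\sqrt{a/n}+o(1)\to0 .$$

For $|\theta|>\delta$ it suffices that $|W^g|\le Ca\to0$.

*The minimizer.* Up to a term that does not depend on $\theta$, we have shown that

$$Q_n(\theta)=\|U_\theta q-q\|^2+a^2(e^{-\theta}-1)-\frac{2Z_n\theta}{\sqrt n}-2\kappa\rho^2\Gamma(\theta)+o_p(1)(\rho^2+\theta^2)$$

uniformly on $\Theta$. Since $\|U_\theta q-q\|^2\ge c\theta^2$, it follows that $z_n=\theta_n/\rho=O_p(1)$. Put $J_p=\|(xp)'\|^2$ and $Y_n=a^2/(2\rho)+Z_n/(\rho\sqrt n)$. On bounded sets of $z=\theta/\rho$, the criterion divided by $\rho^2$ is

$$J_pz^2-2Y_nz-2\kappa\Gamma(\rho z)+o_p(1).$$

The term $\Gamma(\rho z)$ tends to $1$ at $z=0$, is at most $1+o(1)$, and tends to $0$ uniformly away from $z=0$. So there are two competing minima, of values $-2\kappa$ near $0$ and $-Y_n^2/J_p$ near $Y_n/J_p$. Comparison with these two points shows that

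$$\min(|z_n|,\,|z_n-Y_n/J_p|)\to0\quad\text{in probability}.$$

For each $\eta>0$, the first alternative prevails on $\{Y_n^2<2\kappa J_p-\eta\}$ and the second on $\{Y_n^2>2\kappa J_p+\eta\}$.

If (i) holds, then $Y_n\to Y\sim N(0,V_p)$. Choose $\kappa$ with $P\{Y^2<2\kappa J_p\}=1/2$. Then $z_n$ converges in distribution to $(Y/J_p)1\{Y^2>2\kappa J_p\}$.

If (i) fails, then $Y_n\to1/2$. Put $z_*=1/(2J_p)$. We have $z_n\to z_*$ for $\kappa=1/(16J_p)$, and $z_n\to0$ for $\kappa=1/(4J_p)$. By Lemma 4.2, $E\min(1,|z_n|/z_*)$ is continuous in $\kappa$. For large $n$ it therefore equals $1/2$ at some $\kappa=\kappa_n$ between these two values. With this choice, the law of $z_n$ tends to the uniform law on $\{0,z_*\}$.

In both cases the limit law has mass $1/2$ at $0$, and its remaining mass is bounded away from $0$. So $f$ splits at $n$ when $n$ is large. ∎

PROOF OF THEOREM 4.1. Starting from any density $p_0\in C_c^\infty(1,2)$, use Lemma 4.3 to choose densities $p_k$ that split at indices $n_1<n_2<\cdots$. Splitting is defined by strict inequalities for the probabilities of open sets. By Lemma 4.2 there is $\epsilon_k>0$ such that every density on $[1,2]$ within uniform distance $2\epsilon_k$ of $p_k$ also splits at $n_k$. At each step we require $\epsilon_{k+1}\le\epsilon_k/2$ and $\|p_{k+1}-p_k\|_\Omega<\epsilon_k$.

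The uniform limit $f$ of the $p_k$ is a continuous density with $\|f\|_\Omega<\infty$, and it splits at every $n_k$.

Suppose that $b_n$ were asymptotically normal. By uniform convergence of the distribution functions, there would be $Y\sim N(m,\sigma^2)$ and $d>0$ with $P\{|Y|<d\}>0.3$ and $P\{|Y|>10d\}>0.3$. The first inequality forces $\sigma<3d$ and $|m|<4d$. Then $P\{|Y|>10d\}\le2\Phi(-2)<0.05$, a contradiction. ∎

## 5. Examples

**Densities with jumps.** Let $f$ satisfy (A.1) and have a square integrable derivative apart from finitely many jumps. Let the jumps have sizes $d_i$ at points $a_i$, at least one of which is not $0$. Put $\bar f_i=\{f(a_i+)+f(a_i-)\}/2$. Then $\psi-\sum a_id_i\delta_{a_i}\in L^2$, and

$$J\sim\frac{\sum a_i^2d_i^2}{\sqrt{2\pi}\,h},\qquad V\sim\frac{\sum a_i^2d_i^2\bar f_i}{2\sqrt\pi\,h}.$$

Here (A.2) holds, $r\asymp h$ and $\Delta=O(h)$. In the proof of Theorem 2.1, (A.3) and the condition on $h$ served only to establish (2.8). So, even if there is also a jump at $0$, whenever $h\to0$ and $\liminf nh^2>0$,

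$$\sqrt{\frac nh}\,\big(b_n-b(h)\big)\xrightarrow{\mathcal D}N\left(0,\ \frac{\sqrt\pi\sum a_i^2d_i^2\bar f_i}{(\sum a_i^2d_i^2)^2}\right).$$

For the uniform density on $[0,1]$ or $[-1,1]$ the limiting variance is $\sqrt\pi/2$. At $h\asymp n^{-1/2}$ the rate is $n^{-3/4}$.

**The test densities of [11].** The normal density and the three normal mixtures used there satisfy (3.1). For them $P\{b_n>1\}\to1$ at $h_n^*$.

The remaining test density, $f(x)=\frac12e^{-|x|}$, has $\varphi_f(t)=(1+t^2)^{-1}$ and just fails (3.1). For it $\psi(x)=\frac12(1-|x|)e^{-|x|}$, and

$$V\to\frac5{108}-\frac1{64}=\frac{53}{1728},\qquad\Delta\sim\frac3{16}h^2,$$

$$\beta(h)\sim\frac{h^3}{2\pi}\int\frac{(1-e^{-u^2/2})^2}{u^4}\,du=\frac{2-\sqrt2}{3\sqrt\pi}\,h^3 .$$

(See van Eeden [13] for the MISE of densities with corners.) By (2.1), $n(h_n^*)^4\to(2+\sqrt2)/4$. Proposition 3.1 now gives

$$P\{b_n>1\}\to\Phi\left(\sqrt{\frac{243(2+\sqrt2)}{848}}\right)\approx0.839 .$$

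In Table 1 of [11], the frequency of $b_n>1$ for this density falls from $199/200$ to $188/200$ as $n$ grows from $25$ to $200$. That experiment uses normalized data and a random window width, so the comparison with our limit is only qualitative.
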